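\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\out}{out}

\title{Tighter Rounding of Strong Triadic Closure Labelings:\\
$4/3$ for Cluster Editing and $8/5$ for Cluster Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster editing and cluster deletion are each bounded below by an edge labeling
problem based on strong triadic closure. Veldt (2022) proved that both bounds are
accurate to within a factor of $2$ and asked whether this factor can be lowered.
Adriaens and Tatti (2026) reduced it to $3/2$ for cluster editing. We reduce it to
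$4/3$ for cluster editing and to $8/5$ for cluster deletion, where to our knowledge
no constant below $2$ was known. Both results come from deterministic,
combinatorial, polynomial-time algorithms that round an arbitrary labeling. The
analyses share one device: they count paths on four nodes and compare each path
with its reversal.
\end{abstract}

\section{Introduction}
Correlation clustering~\cite{BBC} partitions a set of objects so as to contradict
as few pairwise similarity judgments as possible. Two basic cases ask for the
cheapest way to turn a graph into a disjoint union of cliques~\cite{SST}. In
\emph{cluster editing} one may insert and delete edges, and in \emph{cluster
deletion} one may only delete them. Any solution has to modify every induced
three-node path of the input. Keeping only this requirement gives two labeling
problems from social network analysis, \textsc{minSTC+} and
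\textsc{minSTC}~\cite{ST}. This paper concerns how much is lost in passing from
clusterings to labelings.

\emph{Upper bounds on the gap.} Veldt~\cite{Veldt} showed, for both problems, that
flipping the labeled pairs and running \textsc{Pivot}~\cite{ACN} gives a clustering
that costs at most twice as much as the labeling. For cluster editing, Adriaens and
Tatti~\cite{AT} obtained the factor $3/2$ by letting the pivot undo each flip with
probability $1/4$. Their clusters need not be cliques, so the method does not apply
to cluster deletion. Both papers ask for better bounds.

\emph{Lower bounds on the gap.} Neither factor can be lowered to $1$.
Gr\"uttemeier and Komusiewicz~\cite{GK} gave a graph with ratio $8/7$ for cluster
deletion, and Cao and Xu~\cite{CX} gave one with ratio $10/9$ for cluster editing.

\paragraph{The present work: better rounding through four-node paths.}
We improve both upper bounds.
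\begin{itemize}
\item Every STC+ labeling of cost $k$ can be rounded to a cluster editing solution
of cost at most $4k/3$ (Theorem~\ref{thm:ce}). The worst-case ratio of the two
optima therefore lies in $[10/9,\,4/3]$.
\item Every STC labeling with $k$ weak edges can be rounded to a cluster deletion
solution of cost at most $8k/5$ (Theorem~\ref{thm:cd}). The worst-case ratio of
these two optima lies in $[8/7,\,8/5]$.
\end{itemize}
The analyses in~\cite{Veldt,AT} require each triple of nodes to pay for itself. For
cluster editing we allow some triples to run a deficit, and prove that other triples
are numerous enough to cover it. For cluster deletion we cluster two copies of the
graph at once, using cliques formed by a majority vote among three strong
neighborhoods.

\section{Preliminaries and Related Work}
Throughout, $G=(V,E)$ is a simple undirected graph, and $ij$ denotes an unordered
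pair of distinct nodes. An \emph{open wedge} is a triple of nodes that spans exactly
two edges.

\subsection{Clustering Objectives}
A clustering is a partition of $V$. Its \emph{mistakes} are the edges between
clusters and the non-edges within clusters. We write $\OPT^{CE}$ for the least number
of mistakes of a clustering, and $\OPT^{CD}$ for the least number when all clusters
are required to be cliques of $G$.

\subsection{Labeling Objectives}
An \emph{STC+ labeling} consists of a set $E_W$ of \emph{weak} edges and a set $E'$
of non-edges, called \emph{new} pairs, such that each open wedge contains a pair of
$F=E_W\cup E'$. We call the pairs in $F$ \emph{flipped}, the other edges
\emph{strong}, and the other non-edges \emph{absent}. The defining condition then
reads:
\begin{equation}\label{eq:stc}
\text{no triple has two strong pairs and one absent pair.}
\end{equation}
It is preserved when nodes are removed. An \emph{STC labeling} is the case
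$E'=\emptyset$. There, each node forms a clique with its strong neighbors. The
problems \textsc{minSTC+} and \textsc{minSTC} minimize $|F|$ over the two kinds of
labelings, with optimal values $\OPT^+$ and $\OPT^{STC}$. The first is also known as
bad triangle transversal on complete signed graphs~\cite{AT}. The mistakes of a
clustering form a labeling, so $\OPT^+\le\OPT^{CE}$ and $\OPT^{STC}\le\OPT^{CD}$.

\subsection{Earlier Rounding Techniques}
Our cluster editing algorithm refines that of Adriaens and Tatti~\cite{AT}. Like
theirs, it builds on the analysis of pivoting by triples~\cite{ACN}, on budgets for
node pairs~\cite{vZW}, and on randomized cluster membership~\cite{CMSY}. Paying for
unfavorable triples with favorable ones is an idea used to round Sherali--Adams and
cluster LP solutions~\cite{CLN,CCL}. We carry it out through a counting inequality
specific to labelings.

For cluster deletion, Balmaseda, Xu, Cao, and Veldt~\cite{BXCV} proved that
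\textsc{Pivot} deletes at most $\frac32|E_W|$ edges when $E_W$ is the union of a
maximal set of edge-disjoint open wedges. They use the fact that every partition
into cliques cuts at least half of such a set. This fails for general labelings.
For example, take a complete graph on $2k$ nodes and label a perfect matching as
weak. \textsc{Pivot} on the strong edges then deletes $2k-1$ edges.

Our subject is the relation between the objectives. We do not improve the best
approximation ratios for the clustering problems, which come from other
relaxations~\cite{CCL,GS,VGW}. For cluster deletion the ratio $2$ of~\cite{VGW} is
optimal under the Unique Games Conjecture~\cite{CX,AKV}.

\section{Rounding for Cluster Editing}
\subsection{A Counting Inequality for Labelings}
Fix an STC+ labeling. For a flipped pair $e=ij$, classify the nodes $k\notin e$ by
the two pairs $ki$ and $kj$, and set
\begin{align*}
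t_e&=\#\{k:\text{both are strong}\},\\
s_e&=\#\{k:\text{one is strong and the other is absent}\},\\
n_e&=2+\#\{k:\text{neither is absent and at least one is flipped}\}.
\end{align*}
Our algorithm may lose on the triples counted by $t_e$ and $s_e$, and it gains on
those counted by $n_e$. The next lemma says that $n_e$ cannot be small on average.

\begin{lemma}\label{lem:count}
Every STC+ labeling satisfies
$\displaystyle\sum_{e\in F}\frac{t_es_e}{n_e}\le\sum_{e\in F}\sqrt{\frac{t_es_e}{2}}$.
\end{lemma}

\subsection{Pivoting with a Shared Coin}
In each round we toss one coin that lands heads with probability $1/3$. Every flipped
pair $e$ then receives a probability $\pi_e$ of having its flip undone, as shown in
Table~\ref{tab:pi}. Algorithm~\ref{alg:ce} gives the full procedure.

\begin{table}[ht]
\centering
\caption{The probability $\pi_e$ for each outcome of the coin, and its mean.}
\label{tab:pi}
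\medskip
\begin{tabular}{lllccc}
\toprule
Level & if $e\in E_W$ & if $e\in E'$ & Heads & Tails & Mean\\
\midrule
low    & $s_e>4t_e$           & $s_e\le t_e$ & $1/2$ & $0$   & $1/6$\\
middle & $t_e\le s_e\le 4t_e$ & never        & $2/3$ & $0$   & $2/9$\\
high   & $s_e<t_e$            & $s_e>t_e$    & $2/3$ & $1/6$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[ht]
\caption{$\textsc{SharedCoinPivot}(G,E',E_W)$}\label{alg:ce}
\begin{algorithmic}
\WHILE{unclustered nodes remain}
\STATE Compute $t_e,s_e$ in the labeling induced on the unclustered nodes
\STATE Toss the coin and read each $\pi_e$ from Table~\ref{tab:pi}
\STATE Set $p_e=1,\ 0,\ \pi_e,\ 1-\pi_e$ for strong, absent, weak, new pairs $e$,
respectively
\STATE Choose an unclustered pivot $k$ uniformly at random and set $C=\{k\}$
\STATE Add each other unclustered node $i$ to $C$ independently with probability
$p_{ki}$
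\STATE Output the cluster $C$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ce}
Given any STC+ labeling $(E',E_W)$ of $G$, Algorithm~\ref{alg:ce} makes at most
$\frac43(|E'|+|E_W|)$ mistakes in expectation. A clustering meeting this bound can
be found deterministically in polynomial time.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}, and the deterministic version is in
Appendix~\ref{app:det}. Applying the theorem to an approximate or optimal labeling
gives the following.

\begin{corollary}
An $\alpha$-approximation for \textsc{minSTC+} yields a $(4\alpha/3)$-approximation
for cluster editing. For every graph, $\OPT^+\le\OPT^{CE}\le\frac43\OPT^+$.
\end{corollary}

\section{Rounding for Cluster Deletion}
\subsection{Two-Sided Instances}
A \emph{two-sided instance} consists of two graphs on disjoint node sets $L$ and $R$,
together with a set $B$ of \emph{links} between $L$ and $R$. We require that for each
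node $v$, the set $N(v)$ of nodes linked to $v$ is a clique in the graph on the other
side. Removing nodes preserves this property. An STC labeling gives such an
instance: take two copies of $G$, and link $u\in L$ to $v\in R$ if they are copies of
the same node or of the two ends of a strong edge.

Let $d_v=|N(v)|$, and let $g_v$ be one plus the degree of $v$ in the graph on its own
side. Write $g(X)=\sum_{v\in X}g_v$. For cliques $C,C'$ on opposite sides, let
$\ell(C,C')$ be the number of links with an end in $C\cup C'$, and define
\begin{equation}\label{eq:Psi}
\Psi(C,C')=|C|^2+|C'|^2+3g(C)+3g(C')-8\,\ell(C,C').
\end{equation}
We will see that a pair with $\Psi\ge0$ can be removed without endangering the factor
$8/5$.

\subsection{Pivoting with Majority Cliques}
For nodes $u_1,u_2,u_3$ on one side, not necessarily distinct, let
$\Maj(u_1,u_2,u_3)$ be the set of nodes that lie in $N(u_i)$ for at least two indices
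$i$. Any two such nodes lie in a common $N(u_i)$, so this set is a clique. The main
step is to show that cliques of this form suffice.

\begin{lemma}\label{lem:good}
In a nonempty two-sided instance in which every node has a link, there are a node $v$
and nodes $u_1,u_2,u_3\in N(v)$ with $\Psi\big(N(v),\Maj(u_1,u_2,u_3)\big)\ge0$.
\end{lemma}

\begin{algorithm}[ht]
\caption{$\textsc{MajorityPivot}(G,E_W)$}\label{alg:cd}
\begin{algorithmic}
\STATE Build the two-sided instance of the labeling
\WHILE{nodes remain on either side}
\IF{some node $v$ has no link}
\STATE $(C,C')\gets(\{v\},\emptyset)$
\ELSE
\STATE Search for $v,u_1,u_2,u_3$ as in Lemma~\ref{lem:good}
\STATE $(C,C')\gets(N(v),\Maj(u_1,u_2,u_3))$
\ENDIF
\STATE Record $C$ and $C'$ as clusters of their sides and remove their nodes
\ENDWHILE
\STATE Return the partition of $L$ or of $R$, whichever cuts fewer edges of $G$
\end{algorithmic}
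\end{algorithm}

\begin{theorem}\label{thm:cd}
Given any STC labeling $E_W$ of $G$, Algorithm~\ref{alg:cd} runs in deterministic
polynomial time and returns a partition of $G$ into cliques that cuts at most
$\frac85|E_W|$ edges.
\end{theorem}

\begin{corollary}
An $\alpha$-approximation for \textsc{minSTC} yields an $(8\alpha/5)$-approximation
for cluster deletion. For every graph,
$\OPT^{STC}\le\OPT^{CD}\le\frac85\OPT^{STC}$.
\end{corollary}

\section{Discussion and Open Questions}
We have narrowed the worst-case ratio between clustering and labeling to
$[10/9,4/3]$ for cluster editing and to $[8/7,8/5]$ for cluster deletion. The exact
values remain open, and we do not expect either upper bound to be tight. Our
algorithms were also not designed for speed, since they recompute their statistics
after each round. It would be useful to know whether the same factors can be reached
in time close to that of \textsc{Pivot}.

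\appendix
\section{Proofs for the Rounding Algorithms}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Call a sequence $(i,j,k,l)$ of distinct nodes a \emph{chain} if $ij$, $jk$, $kl$ are
strong and $il$ is absent. By~\eqref{eq:stc}, the pair $jl$ is not absent (consider
$k$) and not strong (consider $i$), so it is flipped. The reversal of a chain is a
chain, so $ik$ is flipped too.

Fix an ordered pair $(j,l)$ with $jl\in F$. Let $T$ be the set of common strong
neighbors of $j$ and $l$, and let $Z$ be the set of nodes $i$ with $ij$ strong and
$il$ absent. These sets are disjoint, and $(i,j,k,l)$ is a chain exactly when
$i\in Z$ and $k\in T$. Hence all pairs between $Z$ and $T$ are flipped. No pair inside
$Z\cup T$ is absent, since all these nodes are strong neighbors of $j$. For $i\in Z$
and $k\in T$, every other node of $Z\cup T$ is therefore counted in $n_{ik}$, which
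gives
\[
n_{ik}\ \ge\ |T|+|Z|\ \ge\ 2\sqrt{|T||Z|}.
\]
So the sum of $1/n_{ik}$ over the chains with this $(j,l)$ is at most
$\frac12\sqrt{|T||Z|}$.

The two orderings of $e\in F$ both have $|T|=t_e$, and their sets $Z$ have sizes
$r_e,r_e'$ with $r_e+r_e'=s_e$. Thus $t_es_e$ chains have $jl=e$. Using reversal for
the second equality,
\[
\sum_{e\in F}\frac{t_es_e}{n_e}
=\sum_{\text{chains}}\frac1{n_{jl}}
=\sum_{\text{chains}}\frac1{n_{ik}}
\le\sum_{e\in F}\frac{\sqrt{t_e}\,\big(\sqrt{r_e}+\sqrt{r_e'}\big)}2
\le\sum_{e\in F}\sqrt{\frac{t_es_e}2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}\label{app:ce}
\begin{proof}
Consider a round with unclustered node set $U$. The cluster $C$ \emph{settles} the
pairs in $U$ that have an end in $C$. Define
\[
\Phi(C)=4\cdot\#\{\text{settled flipped pairs}\}
-3\cdot\#\{\text{settled pairs that are mistakes}\}.
\]
Each pair is settled once, so the values of $\Phi$ over all rounds add up to $4|F|$
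minus three times the number of mistakes. It suffices to prove $\Ex\,\Phi(C)\ge0$ for
each fixed $U$. All counts below are taken inside $U$.

The quantity $|U|\,\Ex\,\Phi(C)$ is the sum, over pivots $k$ and pairs $ij$, of the
expected contribution of $ij$ when the pivot is $k$. If $k\in\{i,j\}$, a strong or
absent pair contributes $0$ and a flipped pair contributes at least $1$. Otherwise,
condition on the coin and put $p=p_{ki}$ and $q=p_{kj}$. The expected contribution is
\begin{equation}\label{eq:contrib}
\begin{aligned}
&-3(p+q-2pq)&&\text{if $ij$ is strong,}
&\qquad& p+q+2pq&&\text{if $ij$ is weak,}\\
&-3pq&&\text{if $ij$ is absent,}
&& 4(p+q)-7pq&&\text{if $ij$ is new.}
\end{aligned}
\end{equation}
The \emph{value} of a triple is the sum of~\eqref{eq:contrib} over its three choices
of pivot. By~\eqref{eq:stc}, a triple without flipped pairs has zero, one, or three
strong pairs, and its value is $0$. The next table covers the triples with one or two
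flipped pairs. Here $\pi,\pi'\le2/3$ are the probabilities from Table~\ref{tab:pi} of
the flipped pairs, in the order listed.
\begin{center}
\begin{tabular}{lll}
\toprule
Pairs of the triple & Value & Lower bound\\
\midrule
absent, absent, flipped & $0$ & \\
strong, strong, weak & $6\pi-2$ & \\
strong, absent, weak & $1-6\pi$ & \\
strong, strong, new & $1-6\pi$ & \\
strong, absent, new & $6\pi-2$ & \\
\midrule
strong, weak, weak & $2+6\pi\pi'$ & $2$\\
strong, new, new & $2+6\pi\pi'$ & $2$\\
strong, weak, new & $5-6\pi\pi'$ & $2$\\
absent, weak, weak & $\pi+\pi'-3\pi\pi'$ & $0$\\
absent, weak, new & $4\pi+(1-\pi')-3\pi(1-\pi')$ & $0$\\
absent, new, new & $4(1-\pi)+4(1-\pi')-3(1-\pi)(1-\pi')$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textit{Losses.} Let $-D_e$ be the total expected value of the triples whose
only flipped pair is $e$. Substituting the means from Table~\ref{tab:pi}, a weak edge
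has $D_e=t_e$, $(2t_e+s_e)/3$, or $s_e$ at the low, middle, or high level,
respectively. A new pair has $D_e=\min\{t_e,s_e\}$. Since $2t+s\le3\sqrt{ts}$ whenever
$t\le s\le4t$, we obtain
\begin{equation}\label{eq:loss}
D_e\le\tfrac12\sqrt{t_es_e}\ \text{ for low weak edges},\qquad
D_e\le\sqrt{t_es_e}\ \text{ for all other }e\in F.
\end{equation}

\noindent\textit{Gains.} Put $\rho_e=13/27$ for low weak edges and $\rho_e=20/27$ for
all other flipped pairs. Take a triple of three flipped pairs, and a pivot in it with
incident pairs $e,f$. We claim that the opposite pair contributes at least
$(\rho_e+\rho_f)/2$ in expectation over the coin.

Suppose first that $e$ and $f$ are weak. Then $p,q\le2/3$, so $p+q\ge3pq$, and both
relevant expressions in~\eqref{eq:contrib} are at least $p+q+2pq\ge0$. The heads
outcome alone gives $20/27$, $11/18$, or $1/2$ when zero, one, or two of $e,f$ are
low. These are at least the required $20/27$, $33/54$, and $13/27$.

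Suppose instead that one of them, say $f$, is new. A settled flipped pair contributes
at least $1$, so the contribution is at least $1-(1-p_e)\pi_f$. On heads we have
$p_e\ge1/3$ and $\pi_f\le2/3$, and on tails $\pi_f\le1/6$. The expectation is thus at
least $1-\frac13\cdot\frac49-\frac23\cdot\frac16=\frac{20}{27}$, which proves the
claim.

Summing over its three pivots, such a triple can pay $\rho_e$ to each of its pairs
$e$. A triple with one strong and two flipped pairs has value at least $2$, so it can
pay $\rho_e$ to both flipped pairs. The two pivots lying in $e$ pay at least $2\rho_e$
in total. Altogether $e$ receives at least $\rho_en_e$, and
\[
|U|\,\Ex\,\Phi(C)\ \ge\ \sum_{e\in F}(\rho_en_e-D_e).
\]

\noindent\textit{Comparing the two.} The AM--GM inequality gives
$\rho_en_e\ge\sqrt{6\rho_et_es_e}-\frac32\,t_es_e/n_e$. By Lemma~\ref{lem:count},
\[
|U|\,\Ex\,\Phi(C)\ \ge\ \sum_{e\in F}
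\left[\Big(\sqrt{6\rho_e}-\frac3{2\sqrt2}\Big)\sqrt{t_es_e}-D_e\right].
\]
Here $3/(2\sqrt2)<1.07$, while $\sqrt{6\rho_e}$ equals $\sqrt{26}/3>1.69$ for low weak
edges and $\sqrt{40}/3>2.10$ otherwise. By~\eqref{eq:loss}, every summand is
nonnegative.
\end{proof}

\subsection{An Inequality in Two Variables}
The proof of Lemma~\ref{lem:good} reduces to the following estimate. For $0<a\le1$
let
\[
w(a)=\frac{1+9a-6a^2}4,\qquad \xi(a)=\sqrt{\frac{a(5-3a)}2},
\qquad\text{so that}\qquad w(a)=\xi(a)^2+\frac{1-a}4 .
\]
For $x\ge1$ write $w_x=w(x^{-2})$ and $\xi_x=\xi(x^{-2})$, and define
\[
\Theta(x,y)=2x^2w_x+6\xi_xy^3+(x^2-1)\big(6y-\tfrac94\big)-8x^2-8w_x(y^2-1).
\]

\begin{lemma}\label{lem:theta}
For all $x,y\ge1$, we have $\Theta(x,y)+\Theta(y,x)\ge0$.
\end{lemma}
\begin{proof}
All decimals in this proof are exact. Let $\psi_y=y+\frac1{y+1}\ge\frac32$, so that
$y^3-1=(y^2-1)\psi_y$. Put
\begin{align*}
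M(x,\psi)&=6\psi\xi_x+6x-8w_x,\\
K(y)&=8y^2+\tfrac94(y^2-1)-2y^2w_y-6\xi_y=9.75(y^2-1)+3+3y^{-2}-6\xi_y.
\end{align*}
Regrouping terms gives
\[
\Theta(x,y)+\Theta(y,x)=\big[(y^2-1)M(x,\psi_y)-K(y)\big]
+\big[(x^2-1)M(y,\psi_x)-K(x)\big].
\]
Both brackets are nonnegative once we show, for $x,y\ge1$ and $\psi\ge3/2$, that
\begin{align}
M(x,\psi)&\ge6\min\{\psi,2\}-2.05,\label{eq:M}\\
K(y)&\le(y^2-1)(12-2.05),\label{eq:K1}\\
K(y)&\le(y^2-1)(6\psi_y-2.05).\label{eq:K2}
\end{align}

\noindent\textit{Checking~\eqref{eq:M}.} Since $M$ is affine and nondecreasing in
$\psi$, it is enough to consider $\psi=3/2$ and $\psi=2$. Let $h=1-x^{-2}\in[0,1)$.
Then
\[
w_x=1+\tfrac34h-\tfrac32h^2,\qquad
x\ge1+\tfrac12h+\tfrac38h^2+\tfrac5{16}h^3,\qquad
\xi_x\ge(1-h)(1+\tfrac54h).
\]
The second bound truncates the series of $(1-h)^{-1/2}$. The third holds because
$\xi_x^2=(1-h)(1+\frac32h)$ and
$(1-h)(1+\frac54h)^2=1+\frac32h-\frac{15}{16}h^2-\frac{25}{16}h^3$. Hence
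\[
M(x,\psi)-(6\psi-2)\ \ge\ 6\psi\big(\tfrac14h-\tfrac54h^2\big)
-3h+\tfrac{57}4h^2+\tfrac{15}8h^3 .
\]
For $\psi=3/2$ the right side is at least $3h^2-\frac34h\ge-\frac3{64}$. For $\psi=2$
it equals $\frac{15}8h^3-\frac34h^2\ge-\frac4{225}$. Both bounds exceed $-0.05$.

\medskip
\noindent\textit{Checking~\eqref{eq:K1}.} Now let $z=1/y$ and $h=1-z^2$. We have
$\xi_y=z\sqrt{1+3h/2}\ge z(1+h/2)=z(3-z^2)/2$. Using $z^2(1-2z)\le1/27$,
\[
3+3z^2-6\xi_y\ \le\ 3(1-z)(1-2z-z^2)\ \le\ \frac{1-z}{9z^2}\ \le\ 0.2\,(y^2-1),
\]
which is~\eqref{eq:K1}.

\medskip
\noindent\textit{Checking~\eqref{eq:K2}.} The claim is
$6y^3+6\xi_y\ge11.8y^2-2.8+3y^{-2}$. After multiplication by $z^3$, it becomes
\[
6+6(1-h)^2\sqrt{1+\tfrac32h}\ \ge\ \sqrt{1-h}\,\big(12-3.2h+3h^2\big).
\]
Apply the Taylor bounds $\sqrt{1+3h/2}\ge1+\frac34h-\frac9{32}h^2$ and
$\sqrt{1-h}\le1-\frac12h-\frac18h^2-\frac1{16}h^3$. They give
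\begin{align*}
\text{left side}&\ge12-7.5h-4.6875h^2+7.875h^3-1.6875h^4,\\
\text{right side}&\le12-9.2h+3.1h^2-1.85h^3-0.175h^4-0.1875h^5.
\end{align*}
The difference of these polynomials is $h$ times
\begin{align*}
&1.7-7.7875h+9.725h^2-1.5125h^3+0.1875h^4\\
&\qquad\ge1.7-7.8h+9.7h^2-1.5h^3\\
&\qquad=(h-0.45)^2(8.35-1.5h)+0.01875h+0.009125\ >\ 0.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}
\begin{proof}
For each node $v\in L\cup R$, draw $u_1,u_2,u_3\in N(v)$ as follows. With probability
$1/4$ they all equal one uniformly random node, and with probability $3/4$ they are
independent and uniform. Let $C_v'=\Maj(u_1,u_2,u_3)$. We prove that
\begin{equation}\label{eq:goal}
\sum_{v\in L\cup R}d_v\,\Ex\,\Psi(N(v),C_v')\ \ge\ 0,
\end{equation}
which implies the lemma because every $d_v$ is positive.

Write $c_{vv'}=|N(v)\cap N(v')|$. Let $\mathcal P$ be the set of ordered pairs
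$(v,v')$ with $c_{vv'}\ge1$, from either side and including those with $v=v'$. If
such $v$ and $v'$ are distinct, they lie in a common clique $N(u)$ and so are
adjacent. In sums over $\mathcal P$ we abbreviate
\[
c=c_{vv'},\qquad x=\sqrt{d_v/c}\ge1,\qquad y=\sqrt{d_{v'}/c}\ge1 .
\]
With $a=c/d_v$, the node $v'$ belongs to $C_v'$ with probability
$\frac14a+\frac34(3a^2-2a^3)=a\,w(a)$. Thus
\begin{equation}\label{eq:marg}
d_v\Pr[v'\in C_v']=c\,w_x\qquad\text{for }(v,v')\in\mathcal P,
\end{equation}
and no other node can belong to $C_v'$. For a clique $C$, let
$\out(C)=g(C)-|C|^2$ be the number of edges leaving $C$ in the graph on its side.
Then
\begin{equation}\label{eq:split}
\Psi(N(v),C_v')=4d_v^2+3\out(N(v))+|C_v'|^2+3g(C_v')-8\,\ell(N(v),C_v').
\end{equation}
We estimate the last four terms in turn, after introducing the paths used for two of
them.

\medskip
\noindent\textit{Paths.} A \emph{path} is a sequence $(v',u,v,u')$ in which $v'u$,
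$uv$, $vu'$ are links and $v'u'$ is not. We assign it to the pair
$(v,v')\in\mathcal P$. Its nodes satisfy $u\in N(v)\cap N(v')$ and
$u'\in N(v)\setminus N(v')$, so exactly $c(d_v-c)=c^2(x^2-1)$ paths are assigned to
$(v,v')$. The reversal $(u',v,u,v')$ is a different path, assigned to $(u,u')$.

\medskip
\noindent\textit{Edges leaving a neighborhood.} If $(v,v')\in\mathcal P$ and
$u'\in N(v)\setminus N(v')$, then $vv'$ is an edge leaving $N(u')$. Each such triple
extends to a path in $c_{vv'}$ ways, so
\[
\sum_{u'}d_{u'}\out(N(u'))\ \ge\ \sum_{\text{paths }(v',u,v,u')}\frac{d_{u'}}{c_{vv'}}.
\]
For a given path, let $y=\sqrt{d_{v'}/c_{vv'}}$ and
$\tilde y=\sqrt{d_{u'}/c_{uu'}}$. As $y,\tilde y\ge1$, the path and its reversal
together contribute
\[
\frac{d_{u'}}{c_{vv'}}+\frac{d_{v'}}{c_{uu'}}\ \ge\ 2y\tilde y\ \ge\
(2y-1)+(2\tilde y-1).
\]
Therefore
\begin{equation}\label{eq:t1}
\sum_vd_v\out(N(v))\ \ge\ \sum_{\mathcal P}c^2(x^2-1)(2y-1).
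\end{equation}

\noindent\textit{Size of the majority clique.} From
$|C_v'|^2\ge2d_v|C_v'|-d_v^2$ and~\eqref{eq:marg},
\begin{equation}\label{eq:t2}
\sum_vd_v\,\Ex|C_v'|^2\ \ge\ \sum_{\mathcal P}2c^2x^2w_x-\sum_vd_v^3 .
\end{equation}

\noindent\textit{Degrees in the majority clique.} By~\eqref{eq:marg} and the identity
$w(a)=\xi(a)^2+(1-a)/4$,
\[
\sum_vd_v\,\Ex\,g(C_v')=\sum_{\mathcal P}c\,\xi_x^2\,g_{v'}
+\frac14\sum_{\mathcal P}c(d_v-c)\frac{g_{v'}}{d_v}.
\]
In the first sum, fix $v'$. At most $g_{v'}$ nodes $v$ have $(v,v')\in\mathcal P$.
Summing over these nodes, Cauchy--Schwarz gives
\[
g_{v'}\sum_vc\,\xi_x^2\ \ge\ \Big(\sum_v\sqrt c\,\xi_x\Big)^2
\ \ge\ 2d_{v'}^{3/2}\sum_v\sqrt c\,\xi_x-d_{v'}^3
\ =\ \sum_v2c^2\xi_xy^3-d_{v'}^3 .
\]
The second sum, without its factor $1/4$, is the sum of $g_{v'}/d_v$ over all paths
$(v',u,v,u')$. Since $N(u)$ is a clique containing $v'$, we have $g_{v'}\ge d_u$. A
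path and its reversal thus contribute at least $d_u/d_v+d_v/d_u\ge2$, so this sum is
at least the number of paths. Together,
\begin{equation}\label{eq:t3}
\sum_vd_v\,\Ex\,g(C_v')\ \ge\
\sum_{\mathcal P}c^2\Big(2\xi_xy^3+\frac{x^2-1}4\Big)-\sum_vd_v^3 .
\end{equation}

\noindent\textit{Links.} Exactly $\sum_{v'}c_{vv'}$ links meet $N(v)$, and each
$v'\in C_v'$ has $d_{v'}-c_{vv'}$ further links. By~\eqref{eq:marg},
\begin{equation}\label{eq:t4}
\sum_vd_v\,\Ex\,\ell(N(v),C_v')=\sum_{\mathcal P}c^2\big(x^2+w_x(y^2-1)\big).
\end{equation}

\noindent\textit{Summing up.} Multiply~\eqref{eq:split} by $d_v$, take expectations,
sum over $v$, and apply \eqref{eq:t1}--\eqref{eq:t4}. The coefficient of
$\sum_vd_v^3$ is $4-1-3=0$, and what remains is
\[
\sum_vd_v\,\Ex\,\Psi(N(v),C_v')\ \ge\ \sum_{\mathcal P}c^2\,\Theta(x,y).
\]
Exchanging $v$ and $v'$ preserves $\mathcal P$ and $c$, and exchanges $x$ and $y$.
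Lemma~\ref{lem:theta} now gives~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cd}}
\begin{proof}
Each round removes at least one node and has $\Psi(C,C')\ge0$ in the current
instance. This follows from Lemma~\ref{lem:good}, or from
$\Psi(\{v\},\emptyset)=1+3g_v$ when $v$ has no link.

The sum $\sum_vg_v$ counts ordered pairs of equal or adjacent nodes on the same side.
Removing a clique $C$ therefore lowers it by $2g(C)-|C|^2$. So a round lowers the
quantity $16|B|-3\sum_vg_v$ by
\[
16\,\ell(C,C')-6g(C)-6g(C')+3|C|^2+3|C'|^2
=5|C|^2+5|C'|^2-2\Psi(C,C'),
\]
which is at most $5|C|^2+5|C'|^2$. The quantity ends at zero. Initially
$|B|=|V|+2|E|-2|E_W|$ and $\sum_vg_v=2|V|+4|E|$. Summing over the clusters of both
sides,
\[
5\sum_C|C|^2\ \ge\ 10|V|+20|E|-32|E_W|.
\]
A partition of $G$ into cliques that cuts $k$ edges has squared cluster sizes adding
up to $|V|+2|E|-2k$. If the partitions of $L$ and $R$ cut $k_L$ and $k_R$ edges, we
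conclude that $10(k_L+k_R)\le32|E_W|$. Hence $\min\{k_L,k_R\}\le\frac85|E_W|$.
\end{proof}

\section{Deterministic Implementation}\label{app:det}
To derandomize Algorithm~\ref{alg:ce}, we find in each round a nonempty cluster with
$\Phi(C)\ge0$. Given the pivot and the coin, the memberships of the other nodes are
independent, and $\Phi$ is a sum of terms that each depend on two memberships. Its
conditional expectation can thus be computed exactly in polynomial time, also after
some memberships have been fixed. By Appendix~\ref{app:ce}, some choice of pivot and
coin has nonnegative conditional expectation. Starting from that choice, fix the
memberships one at a time so that the conditional expectation never decreases. The
resulting cluster contains the pivot and has $\Phi(C)\ge0$.

Algorithm~\ref{alg:cd} is already deterministic. It has at most $2|V|$ rounds, and
each round evaluates the integer~\eqref{eq:Psi} for $O(|V|^4)$ candidates
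$(v,u_1,u_2,u_3)$.

\end{document}
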